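\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hhx}{\hat{\hat{\mathbf{x}}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\bSig}{\overline{\bm{\Sigma}}}
\newcommand{\bK}{\overline{\mathbf{K}}}
\newcommand{\bxi}{\overline{\bm{\xi}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

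\begin{document}

\title{Sharp Growth Conditions for Stability of Inverse Cubature and Quadrature Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse stochastic filter lets a target estimate what an adversarial tracker believes about it. The available stability theorem for the inverse cubature Kalman filter (I-CKF) requires bounded state-transition and observation functions, along with bounds on random matrices that are unknown before the filter is run. It leaves out the general inverse quadrature (I-QKF) and cubature-quadrature (I-CQKF) filters. In this paper, we replace these hypotheses by one inequality that involves only the model. Suppose that the state transition, the attacker's observation and the defender's observation grow with exponents $\alpha$, $\beta$ and $\gamma$, and that the state transition is a contraction up to a term of exponent $\sigma\leq\alpha\leq1$. We prove that each of the three inverse filters is exponentially mean-squared bounded for all such systems if and only if $\sigma+\alpha\beta+\gamma\max\{\alpha,\sigma+\alpha\beta\}<1$. Sufficiency follows from a pathwise bound that gives moments of all orders and permits discontinuous functions and a mismatched forward filter. For necessity, we construct smooth systems in which the attacker's error stays bounded in every moment while a correctly matched inverse filter diverges. The exact condition for the forward filters is $\sigma+\alpha\beta<1$.
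\end{abstract}

\section{Introduction}
\label{sec:introduction}
A cognitive radar chooses its actions from its current estimate of a target's state. A target that observes those actions can try to recover the estimate and anticipate the radar. This problem of \textit{inverse filtering} was formulated in \cite{krishnamurthy2019how}. An `attacker' tracks a `defender' with a forward filter, and the defender tracks the output of that filter with an inverse filter. For non-linear models, inverse versions of the extended Kalman filter (KF) and of the unscented KF (UKF) were given in \cite{singh2023iekf,singh2023iukf}. Singh, Mishra and Chattopadhyay \cite{singh2023ickf} then inverted the cubature KF (CKF) \cite{arasaratnam2009cubature}, the quadrature KF (QKF) \cite{ito2000gaussian} and the cubature-quadrature KF (CQKF) \cite{bhaumik2013cubature}, obtaining I-CKF, I-QKF and I-CQKF.

The closest result to ours is \cite[Theorem~1]{singh2023ickf}, which also appears as \cite[Theorem~5.4]{singh2026thesis}. It gives exponential mean-squared boundedness \cite{reif1999stochastic} of the I-CKF error through the unknown matrix approach of \cite{xiong2006performance}. Of its eight groups of conditions, \textbf{C6} asks that the state transition and the attacker's observation function be bounded. The others concern estimated covariances, Jacobians along the estimated trajectory, and instrumental matrices that absorb linearization errors. These quantities are random, so the conditions cannot be read off the model. The general I-QKF and I-CQKF are not treated there.

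Guarantees that can be checked in advance are known for several forward filters with linear observations. Karvonen \textit{et al.} \cite{karvonen2020stability} handle positive-weight integration rules together, under a contractivity condition on the error dynamics. For ensemble KFs, Tong, Majda and Kelly \cite{tong2016nonlinear} showed when a filter inherits a Lyapunov function from a dissipative signal. They also constructed a dissipative signal whose filter diverges \cite{kelly2015concrete}. We follow their plan of pairing a drift inequality with an explicit divergent model. Our setting differs in having non-linear observations and one filter nested inside another.

\textbf{Contributions:} We determine exactly how fast the system functions may grow if the inverse filters are to be stable for every system with that growth. Theorem~\ref{thm:stability} proves stability under a single inequality $\theta<1$ between four growth exponents, for I-CKF and for I-QKF and I-CQKF of any order. Besides non-singular measurement noise covariances, it needs nothing else: no covariance bounds, instrumental matrices, invertible Jacobians, continuity or small constants. In particular, a bounded state transition allows both observation functions to have any polynomial growth. Theorem~\ref{thm:necessity} shows that stability fails for some smooth system whenever $\theta\geq1$. We also find the exact condition for the forward filters, which is weaker. To our knowledge, these are the first necessary and sufficient growth conditions for these forward or inverse filters.

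Section~\ref{sec:model} states the model and Section~\ref{sec:filters} writes the filters in a common form. The results are proved in Section~\ref{sec:analyses} and applied in Section~\ref{sec:examples}. Section~\ref{sec:summary} is a summary.

Vectors and matrices are set in bold, and $[\mathbf{a}]_i$ is the $i$-th entry of $\mathbf{a}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and put $\br{\x}=1+\|\x\|$. For a positive semidefinite matrix $\Sig\succeq\mathbf{0}$, its \textit{spread} is $\sd(\Sig)=\sqrt{\Tr\Sig}$, and $\sqrt{\Sig}$ is any measurable choice of square matrix with $\sqrt{\Sig}\sqrt{\Sig}^T=\Sig$. The letter $C$ denotes constants that may change from line to line. They never depend on time, noise values or initial data.

\section{System model}
\label{sec:model}
The defender's state $\x_k\in\mathbb{R}^{n_x}$, the attacker's observation $\y_k\in\mathbb{R}^{n_y}$ and the defender's observation $\mathbf{a}_k\in\mathbb{R}^{n_a}$ obey
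\begin{equation}
\x_{k+1}=f(\x_k)+\mathbf{w}_k,\qquad \y_k=h(\x_k)+\mathbf{v}_k,\qquad \mathbf{a}_k=g(\hx_k)+\bm{\epsilon}_k.\label{eqn:model}
\end{equation}
Here $\hx_k$ is the attacker's estimate of $\x_k$. The noises are zero-mean Gaussian with covariances $\mathbf{Q}\succeq\mathbf{0}$, $\mathbf{R}\succ\mathbf{0}$ and $\Sig_\epsilon\succ\mathbf{0}$. They are independent of each other, across time, and of the initial data. From $\{\x_j,\mathbf{a}_j\}_{j\leq k}$, the defender forms an estimate $\hhx_k$ of $\hx_k$. Its error is $\e_k=\hx_k-\hhx_k$.

\begin{definition}[Growth class]
Let $0\leq\sigma\leq\alpha\leq1$ and $\beta,\gamma\geq0$. System \eqref{eqn:model} belongs to $\mathcal{S}(\alpha,\sigma,\beta,\gamma)$ if $f,h,g$ are Borel functions and there are $\rho\in[0,1)$ and $C_0<\infty$ such that, for all $\x,\x'$,\\
\textbf{G1.} $\|f(\x)\|\leq C_0\br{\x}^\alpha$, $\;\|h(\x)\|\leq C_0\br{\x}^\beta\;$ and $\;\|g(\x)\|\leq C_0\br{\x}^\gamma$;\\
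\textbf{G2.} $\|f(\x)-f(\x')\|\leq\rho\|\x-\x'\|+C_0(\br{\x}+\br{\x'})^\sigma$.
\end{definition}

For $\sigma=\alpha$, \textbf{G2} follows from \textbf{G1} after enlarging $C_0$. The case $\alpha=1$, $\sigma=0$ contains every sum of a contraction and a bounded function. Condition \textbf{C6} of \cite{singh2023ickf} corresponds to $\alpha=\sigma=\beta=0$. Taking $\x'=\mathbf{0}$ in \textbf{G2} gives
\begin{equation}
\|f(\x)\|\leq\rho\|\x\|+C\br{\x}^\sigma.\label{eqn:dissipative}
\end{equation}
Our results are expressed through
\begin{equation}
\tau=\sigma+\alpha\beta,\qquad \mu=\max\{\alpha,\tau\},\qquad \theta=\tau+\gamma\mu.\label{eqn:exponents}
\end{equation}

\section{Inverse Filter Models}
\label{sec:filters}
A \textit{rule} is a finite set of nodes $\bm{\xi}_i$ with weights $\omega_i\geq0$ such that
\begin{equation}
\sum_i\omega_i=1,\qquad\sum_i\omega_i\bm{\xi}_i=\mathbf{0},\qquad\sum_i\omega_i\bm{\xi}_i\bm{\xi}_i^T=\mathbf{I}.\label{eqn:rule}
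\end{equation}
It is \textit{symmetric} if it is invariant under a sign change of any coordinate. The cubature points, the Gauss-Hermite points with at least two nodes per axis, and the cubature-quadrature points of any order form symmetric rules. So do the unscented points with a non-negative central weight. For families indexed by the nodes, put
\[
\av[\z]=\sum_i\omega_i\z_i,\qquad \cov[\z,\z']=\sum_i\omega_i(\z_i-\av[\z])(\z'_i-\av[\z'])^T,
\]
and $\cov[\z]=\cov[\z,\z]$. For every vector $\mathbf{c}$,
\begin{equation}
\sum_i\omega_i\|\z_i-\mathbf{c}\|^2=\sd(\cov[\z])^2+\|\av[\z]-\mathbf{c}\|^2.\label{eqn:bias variance}
\end{equation}

\textbf{Forward filter:} Fix a rule in $\mathbb{R}^{n_x}$. For a mean $\m$, a covariance $\Sig$ and an observation $\y$, define
\begin{align*}
&\textit{Time update:}\quad\mathbf{s}_i^*=f(\m+\sqrt{\Sig}\bm{\xi}_i),\quad\m^-=\av[\mathbf{s}^*],\quad\Sig^-=\cov[\mathbf{s}^*]+\mathbf{Q},\\
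&\textit{Measurement update:}\quad\mathbf{q}_i=\m^-+\sqrt{\Sig^-}\bm{\xi}_i,\quad\mathbf{q}_i^*=h(\mathbf{q}_i),\\
&\mathbf{K}=\cov[\mathbf{q},\mathbf{q}^*](\cov[\mathbf{q}^*]+\mathbf{R})^{-1},\\
&\Phi(\m,\Sig,\y)=\m^-+\mathbf{K}(\y-\av[\mathbf{q}^*]),\quad\Psi(\m,\Sig)=\Sig^--\mathbf{K}(\cov[\mathbf{q}^*]+\mathbf{R})\mathbf{K}^T.
\end{align*}
The attacker computes $\hx_{k+1}=\Phi(\hx_k,\Sig_k,\y_{k+1})$ and $\Sig_{k+1}=\Psi(\hx_k,\Sig_k)$.

\textbf{Inverse filter:} The defender builds $\Phi$ and $\Psi$ from the rule that it believes the attacker uses. It also chooses a rule $\{\bxi_j,\overline{\omega}_j\}$ in $\mathbb{R}^{n_x+n_y}$, whose nodes have blocks $\bxi_j^x\in\mathbb{R}^{n_x}$ and $\bxi_j^v\in\mathbb{R}^{n_y}$. It stores $\hhx_k$, its own covariance $\bSig_k$, and a substitute $\Sig_k^*$ for the attacker's $\Sig_k$. With averages taken over $j$, the recursions of \cite{singh2023ickf} are
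\begin{align}
&\z_j=\hhx_k+\sqrt{\bSig_k}\,\bxi_j^x,\quad\z_j^*=\Phi\big(\z_j,\Sig_k^*,h(\x_{k+1})+\sqrt{\mathbf{R}}\,\bxi_j^v\big),\quad\mathbf{a}_j^*=g(\z_j^*),\nonumber\\
&\bK_{k+1}=\cov[\z^*,\mathbf{a}^*](\cov[\mathbf{a}^*]+\Sig_\epsilon)^{-1},\nonumber\\
&\hhx_{k+1}=\av[\z^*]+\bK_{k+1}(\mathbf{a}_{k+1}-\av[\mathbf{a}^*]),\label{eqn:inverse mean}\\
&\bSig_{k+1}=\cov[\z^*]-\bK_{k+1}(\cov[\mathbf{a}^*]+\Sig_\epsilon)\bK_{k+1}^T,\qquad\Sig_{k+1}^*=\Psi(\hhx_k,\Sig_k^*).\nonumber
\end{align}
The three families of rules give I-CKF, I-QKF and I-CQKF, respectively.

\begin{remark}[Choice of coordinates]
Since any square root is allowed, a linear change of state coordinates maps these filters to filters of the same form. It therefore suffices to verify \textbf{G2} in some norm induced by an inner product. This covers $f(\x)=\mathbf{F}\x$ plus a bounded function whenever $\mathbf{F}$ has spectral radius below one.
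\end{remark}

\section{Performance Analyses}
\label{sec:analyses}
The exponents in \eqref{eqn:exponents} describe one filter cycle started from an estimate of large size $U$. The forward gain can be of order $U^\sigma$ and the forward innovation of order $U^{\alpha\beta}$. The points $\z_j^*$ can therefore have spread $U^\tau$ and size $U^\mu$. The inverse gain and innovation can then be of orders $U^\tau$ and $U^{\gamma\mu}$, whose product is $U^\theta$. We first prove that the filter does essentially no worse than this, and then that these orders can be attained together at every step.

\subsection{Stability}
\label{subsec:stability}
\begin{definition}[Exponential mean-squared boundedness \cite{reif1999stochastic}]
A process $\{\e_k\}_{k\geq0}$ is exponentially mean-squared bounded if, for some $\eta,\nu>0$ and $\lambda\in(0,1)$, we have $\mathbb{E}\|\e_k\|^2\leq\eta\lambda^k\,\mathbb{E}\|\e_0\|^2+\nu$ for all $k$.
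\end{definition}

We measure the initial data and the noises by
\begin{align*}
Z_0&=1+\|\x_0\|+\|\hx_0\|+\sd(\Sig_0)+\sd(\Sig_0^*)+\sd(\bSig_0),\\
Z_k&=1+\|\mathbf{w}_{k-1}\|+\|\mathbf{v}_k\|+\|\bm{\epsilon}_k\|,\qquad k\geq1.
\end{align*}
In statements about expectations, $Z_0$ and $\|\e_0\|$ are assumed to have finite moments of all orders. Call a non-negative sequence $\{b_k\}$ \textit{controlled} if, for every $\lambda\in(\rho,1)$, there are constants $C,q\geq1$ such that
\[
b_k\leq C\sum_{j=0}^k\lambda^{k-j}Z_j^q
\]
for all $k$, all initial data and all noise values. By Minkowski's inequality, a controlled sequence has time-uniform moments of every order. Constants, $\{Z_k\}$, and sums of controlled sequences are controlled. So are their powers $b_k^p$. For $0\leq p\leq1$, use $b^p\leq1+b$. For $p\geq1$, use Jensen's inequality in the form $(\sum_j\lambda^{k-j}c_j)^p\leq(1-\lambda)^{1-p}\sum_j\lambda^{k-j}c_j^p$.

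\begin{lemma}
\label{lem:recursion}
Suppose that $U_k\geq1$ and $U_{k+1}\leq\rho U_k+b_{k+1}U_k^\kappa$, where $0\leq\kappa<1$ and $\{b_k\}$ is controlled. Then, for every $\lambda\in(\rho,1)$, there are $C,q\geq1$ with $U_k\leq\lambda^kU_0+C\sum_{j=0}^k\lambda^{k-j}Z_j^q$.
\end{lemma}
\begin{proof}
Young's inequality gives $U_{k+1}\leq\lambda U_k+Cb_{k+1}^{1/(1-\kappa)}$. Iterate this, and bound the controlled sequence $b_i^{1/(1-\kappa)}$ at a rate $\lambda'\in(\rho,\lambda)$. The claim follows from $\sum_{i=j}^k\lambda^{k-i}(\lambda')^{i-j}\leq\lambda^{k-j}/(1-\lambda'/\lambda)$.
\end{proof}

The next lemma uses the standard algebra of ensemble transform filters \cite{bishop2001adaptive}. It bounds the gain regardless of the observation function.

\begin{lemma}
\label{lem:gain}
Let $\{\z_i\}$ and $\{\z_i'\}$ be any families, let $\mathbf{N}\succeq c\mathbf{I}$ with $c>0$, and put $\mathbf{K}=\cov[\z,\z'](\cov[\z']+\mathbf{N})^{-1}$. Then
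\[
\|\mathbf{K}\|\leq\frac{\sd(\cov[\z])}{2\sqrt{c}},\qquad\mathbf{0}\preceq\cov[\z]-\mathbf{K}(\cov[\z']+\mathbf{N})\mathbf{K}^T\preceq\cov[\z].
\]
\end{lemma}
\begin{proof}
Let $\mathbf{X}$ and $\mathbf{Y}$ have columns $\sqrt{\omega_i}(\z_i-\av[\z])$ and $\sqrt{\omega_i}\,\mathbf{N}^{-1/2}(\z_i'-\av[\z'])$. Then $\mathbf{K}=\mathbf{X}\mathbf{Y}^T(\mathbf{Y}\mathbf{Y}^T+\mathbf{I})^{-1}\mathbf{N}^{-1/2}$. We have $\|\mathbf{X}\|\leq\sd(\cov[\z])$, and the singular values of $\mathbf{Y}^T(\mathbf{Y}\mathbf{Y}^T+\mathbf{I})^{-1}$ have the form $t/(1+t^2)\leq1/2$. The updated covariance equals $\mathbf{X}(\mathbf{I}+\mathbf{Y}^T\mathbf{Y})^{-1}\mathbf{X}^T$, while $\cov[\z]=\mathbf{X}\mathbf{X}^T$.
\end{proof}

\textbf{Forward filter:} We bound one forward step at an arbitrary mean and covariance, so that the bound also applies inside the inverse filter.

\begin{lemma}
\label{lem:forward step}
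For a system in $\mathcal{S}(\alpha,\sigma,\beta,\gamma)$ and any $\m,\Sig,\y$, put $W=\br{\m}+\sd(\Sig)$. Then
\begin{align}
\sd(\Psi(\m,\Sig))&\leq\rho\sd(\Sig)+CW^\sigma,\label{eqn:Psi bound}\\
\|\Phi(\m,\Sig,\y)-f(\m)\|&\leq C\br{\y}\big(\sd(\Sig)+W^\sigma\big)W^{\alpha\beta}.\label{eqn:Phi bound}
\end{align}
\end{lemma}
\begin{proof}
There are finitely many nodes and $\|\sqrt{\Sig}\|\leq\sd(\Sig)$, so $\br{\m+\sqrt{\Sig}\bm{\xi}_i}\leq CW$. By \eqref{eqn:rule}, $\sum_i\omega_i\|\sqrt{\Sig}\bm{\xi}_i\|^2=\sd(\Sig)^2$. Hence \textbf{G2} and Minkowski's inequality give
\[
\Big(\sum_i\omega_i\|\mathbf{s}_i^*-f(\m)\|^2\Big)^{1/2}\leq\rho\sd(\Sig)+CW^\sigma.
\]
By \eqref{eqn:bias variance} and $\sd(\Sig^-)\leq\sd(\cov[\mathbf{s}^*])+\sd(\mathbf{Q})$, both $\|\m^--f(\m)\|$ and $\sd(\Sig^-)$ are at most $\rho\sd(\Sig)+CW^\sigma$. Since $\cov[\mathbf{q}]=\Sig^-$, Lemma~\ref{lem:gain} yields \eqref{eqn:Psi bound} and $\|\mathbf{K}\|\leq C(\sd(\Sig)+W^\sigma)$.

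Next, \textbf{G1} gives $\|\mathbf{s}_i^*\|\leq CW^\alpha$, and so $\|\m^-\|+\sd(\Sig^-)\leq CW^\alpha$. Thus $\br{\mathbf{q}_i}\leq CW^\alpha$ and $\|\y-\av[\mathbf{q}^*]\|\leq C\br{\y}W^{\alpha\beta}$. Substitution in the definition of $\Phi$ proves \eqref{eqn:Phi bound}.
\end{proof}

Our Lyapunov functions contain powers of the spreads. These are handled by the convexity inequality
\begin{equation}
(\rho s+t)^p\leq\rho s^p+(1-\rho)^{1-p}t^p,\qquad s,t\geq0,\;p\geq1.\label{eqn:convexity}
\end{equation}

\begin{proposition}
\label{prop:forward}
Consider a system in $\mathcal{S}(\alpha,\sigma,\beta,\gamma)$ with $\tau<1$, and a forward filter with any rule. Then $\{\|\x_k\|\}$ and $\{\|\hx_k\|\}$ are controlled. In particular, $\sup_k\mathbb{E}\|\x_k-\hx_k\|^p<\infty$ for every $p\geq1$.
\end{proposition}
\begin{proof}
By \eqref{eqn:dissipative}, $\br{\x_{k+1}}\leq\rho\br{\x_k}+CZ_{k+1}\br{\x_k}^\sigma$, and $\sigma\leq\tau<1$. Lemma~\ref{lem:recursion} shows that $\br{\x_k}$ is controlled, and by \textbf{G1} so is $\br{\y_k}$.

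Choose $\delta>0$ with $\tau+\delta<1$, and put $U_k=\br{\hx_k}+\sd(\Sig_k)^{1/(\sigma+\delta)}$. Then $\sd(\Sig_k)\leq U_k^{\sigma+\delta}\leq U_k$, so Lemma~\ref{lem:forward step} applies with $W\leq2U_k$. Together with \eqref{eqn:dissipative} and \eqref{eqn:convexity}, it gives
\begin{align*}
\br{\hx_{k+1}}&\leq\rho\br{\hx_k}+C\br{\y_{k+1}}U_k^{\tau+\delta},\\
\sd(\Sig_{k+1})^{1/(\sigma+\delta)}&\leq\rho\sd(\Sig_k)^{1/(\sigma+\delta)}+CU_k^{\sigma/(\sigma+\delta)}.
\end{align*}
Add these inequalities and apply Lemma~\ref{lem:recursion}, noting that $U_0\leq2Z_0^{1/\delta}$.
\end{proof}

\textbf{Inverse filter:} In the following theorem, the attacker's true rule, the rule attributed to it by the defender, and the defender's own rule may all differ.

\begin{theorem}
\label{thm:stability}
Consider a system in $\mathcal{S}(\alpha,\sigma,\beta,\gamma)$ with
\[
\theta=\sigma+\alpha\beta+\gamma\max\{\alpha,\sigma+\alpha\beta\}<1.
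\]
For every $\lambda\in(\rho,1)$, there are $C,q\geq1$, depending only on $\lambda$, the model and the rules, such that
\begin{equation}
\|\e_k\|\leq\lambda^k\|\e_0\|+C\sum_{j=0}^k\lambda^{k-j}Z_j^q\label{eqn:pathwise}
\end{equation}
for all $k$, all initial data and all noise values. Consequently, for every $p\geq1$, there are $\eta,\nu$ independent of the initial data such that
\begin{equation}
\mathbb{E}\|\e_k\|^p\leq\eta\lambda^{pk}\big(\mathbb{E}\|\e_0\|^p+\mathbb{E}Z_0^{pq}\big)+\nu.\label{eqn:moments}
\end{equation}
In particular, the errors of I-CKF, I-QKF and I-CQKF are exponentially mean-squared bounded. Moreover, $\|\e_k\|=O((\log k)^{q/2})$ almost surely.
\end{theorem}
\begin{proof}
Choose $\delta>0$ such that $\theta'=\tau+2\delta+\gamma(\mu+\delta)<1$, and define
\[
U_k=\br{\hhx_k}+\sd(\Sig_k^*)^{1/(\sigma+\delta)}+\sd(\bSig_k)^{1/(\tau+2\delta)},\qquad Y_k=\br{h(\x_k)}+\|\mathbf{a}_k\|.
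\]
Fix $k$ and abbreviate $U=U_k$ and $Y=Y_{k+1}$. We have $\sd(\Sig_k^*)\leq U^{\sigma+\delta}\leq U$ and $\sd(\bSig_k)\leq U^{\tau+2\delta}\leq U$. Lemma~\ref{lem:forward step} therefore applies with $W\leq CU$ at $(\hhx_k,\Sig_k^*)$ and at each $(\z_j,\Sig_k^*)$. It gives
\begin{align}
\sd(\Sig_{k+1}^*)&\leq\rho\sd(\Sig_k^*)+CU^\sigma,\label{eqn:star spread}\\
\|\z_j^*-f(\z_j)\|&\leq CYU^{\tau+\delta}.\label{eqn:points}
\end{align}
By \eqref{eqn:rule}, $\sum_j\overline{\omega}_j\|\z_j-\hhx_k\|^2=\sd(\bSig_k)^2$. Combining \eqref{eqn:points} with \textbf{G2} and $\sigma\leq\tau$, we obtain
\[
\Big(\sum_j\overline{\omega}_j\|\z_j^*-f(\hhx_k)\|^2\Big)^{1/2}\leq\rho\sd(\bSig_k)+CYU^{\tau+\delta}.
\]
Now \eqref{eqn:bias variance} and Lemma~\ref{lem:gain} show that
\begin{align}
\sd(\bSig_{k+1})&\leq\rho\sd(\bSig_k)+CYU^{\tau+\delta},\label{eqn:bar spread}\\
\|\av[\z^*]-f(\hhx_k)\|+\|\bK_{k+1}\|&\leq CYU^{\tau+2\delta}.\label{eqn:bar gain}
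\end{align}
From \eqref{eqn:points} and \textbf{G1}, we also have $\br{\z_j^*}\leq CYU^{\mu+\delta}$. Hence
\begin{equation}
\|\mathbf{a}_{k+1}-\av[\mathbf{a}^*]\|\leq CY^{1+\gamma}U^{\gamma(\mu+\delta)}.\label{eqn:innovation}
\end{equation}
Inserting \eqref{eqn:bar gain}, \eqref{eqn:innovation} and \eqref{eqn:dissipative} in \eqref{eqn:inverse mean} yields
\begin{equation}
\br{\hhx_{k+1}}\leq\rho\br{\hhx_k}+CY^{2+\gamma}U^{\theta'}.\label{eqn:mean drift}
\end{equation}
Raise \eqref{eqn:star spread} to the power $1/(\sigma+\delta)$ and \eqref{eqn:bar spread} to the power $1/(\tau+2\delta)$, apply \eqref{eqn:convexity}, and add both to \eqref{eqn:mean drift}. With $q_0=\max\{2+\gamma,1/(\tau+2\delta)\}$, the result is
\begin{equation}
U_{k+1}\leq\rho U_k+CY_{k+1}^{q_0}U_k^\kappa,\qquad\kappa=\max\Big\{\theta',\frac{\sigma}{\sigma+\delta},\frac{\tau+\delta}{\tau+2\delta}\Big\}<1.\label{eqn:drift}
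\end{equation}

Since $\tau\leq\theta<1$, Proposition~\ref{prop:forward} and \textbf{G1} show that $\|\hx_k\|$ and $Y_k$ are controlled. Also, $U_0\leq\|\e_0\|+3Z_0^{1/\delta}$ and $\|\e_k\|\leq U_k+\|\hx_k\|$. Lemma~\ref{lem:recursion} now gives \eqref{eqn:pathwise}. The variables $\{Z_j\}_{j\geq1}$ are identically distributed with Gaussian tails. Thus Minkowski's inequality gives \eqref{eqn:moments}. The Borel-Cantelli lemma gives $Z_j=O(\sqrt{\log j})$ almost surely, which proves the last claim.
\end{proof}

\begin{remark}[Other attackers and noises]
Inequality \eqref{eqn:drift} holds for arbitrary inputs $\x_{k+1}$ and $\mathbf{a}_{k+1}$. Therefore, $\e_k$ has time-uniform moments of all orders whenever $\hx_k$ does, whichever algorithm the attacker runs. Since \eqref{eqn:pathwise} is deterministic, \eqref{eqn:moments} also holds for biased, dependent or non-Gaussian noises with $\sup_j\mathbb{E}Z_j^{pq}<\infty$.
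\end{remark}

For the bounded functions considered in \cite{singh2023ickf}, the bound can be made explicit. It is then independent of the rules and of the initialization.

\begin{corollary}
\label{cor:bounded}
Let $\|f\|\leq\delta_f$, $\|h\|\leq\delta_h$, $\mathbf{R}\succeq\underline{r}\mathbf{I}$ and $\Sig_\epsilon\succeq\underline{\epsilon}\mathbf{I}$ with $\underline{r},\underline{\epsilon}>0$, and let $g$ be $L_g$-Lipschitz. Put $\bar{k}=\sqrt{(\delta_f^2+\Tr\mathbf{Q})/(4\underline{r})}$ and $\delta_x=\delta_f+\bar{k}(2\delta_h+\sd(\mathbf{R}))$. Then
\[
\big(\mathbb{E}\|\e_k\|^2\big)^{1/2}\leq2\delta_x+\frac{\delta_x}{2\sqrt{\underline{\epsilon}}}\big(2L_g\delta_x+\sd(\Sig_\epsilon)\big)\qquad\text{for all }k\geq1,
\]
and $\|\e_k\|=O(\sqrt{\log k})$ almost surely.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:gain}, every forward gain has norm at most $\bar{k}$. So $\|\Phi(\m,\Sig,h(\x)+\mathbf{v})\|\leq\delta_f+\bar{k}(2\delta_h+\|\mathbf{v}\|)$ for all arguments. This gives $\mathbb{E}\|\hx_k\|^2\leq\delta_x^2$ and, in the step that produces $\hhx_k$, $\sum_j\overline{\omega}_j\|\z_j^*\|^2\leq\delta_x^2$. Hence $\|\av[\z^*]\|\leq\delta_x$, $\|\bK_k\|\leq\delta_x/(2\sqrt{\underline{\epsilon}})$, and
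\begin{equation}
\|g(\hx_k)-\av[\mathbf{a}^*]\|\leq L_g(\|\hx_k\|+\delta_x).\label{eqn:lipschitz}
\end{equation}
Both claims follow from $\|\e_k\|\leq(1+L_g\|\bK_k\|)(\|\hx_k\|+\delta_x)+\|\bK_k\|\|\bm{\epsilon}_k\|$.
\end{proof}

\begin{remark}[Comparison with the unknown matrix conditions]
The Lipschitz property enters only through \eqref{eqn:lipschitz}. In \cite{singh2023ickf}, the vector on the left of \eqref{eqn:lipschitz} is written as $\overline{\mathbf{U}}_k^a\mathbf{G}_k(\hx_k-\av[\z^*])$, and \textbf{C4} includes $\|\overline{\mathbf{U}}_k^a\|\leq\bar{c}$ and $\|\mathbf{G}_k\|\leq\bar{g}$. This gives \eqref{eqn:lipschitz} with $L_g=\bar{c}\bar{g}$. For non-singular $\mathbf{R}$ and $\Sig_\epsilon$, the mean-squared conclusion of \cite[Theorem~1]{singh2023ickf} thus holds without \textbf{C1}--\textbf{C3}, \textbf{C5}, \textbf{C7}, \textbf{C8} and the rest of \textbf{C4}.
\end{remark}

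That theorem also asserts boundedness with probability one. In the sense $\sup_k\|\e_k\|<\infty$, this conclusion cannot be retained, as the next result shows.

\begin{proposition}
\label{prop:log}
Almost surely, $\limsup_k\|\e_k\|/\sqrt{\log k}\geq\liminf_k\|\bK_k\sqrt{\Sig_\epsilon}\|$. The rate $\sqrt{\log k}$ in Corollary~\ref{cor:bounded} is attained.
\end{proposition}
\begin{proof}
Let $\mathcal{F}_k$ be generated by the initial data, all $\mathbf{w}_j$ and $\mathbf{v}_j$, and $\bm{\epsilon}_1,\ldots,\bm{\epsilon}_k$. Both $\bK_k$ and $\e_k+\bK_k\bm{\epsilon}_k$ are $\mathcal{F}_{k-1}$-measurable. Given $\mathcal{F}_{k-1}$, the projection of $\e_k$ on a suitable unit vector is thus Gaussian with standard deviation $t_k=\|\bK_k\sqrt{\Sig_\epsilon}\|$. Hence
\[
\mathbb{P}\big(\|\e_k\|\geq t_k\sqrt{\log k}\mid\mathcal{F}_{k-1}\big)\geq\mathbb{P}\big(\mathcal{N}(0,1)\geq\sqrt{\log k}\big).
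\]
The right side is not summable. By L\'evy's conditional Borel-Cantelli lemma \cite[Sec.~12.15]{williams1991probability}, $\|\e_k\|\geq t_k\sqrt{\log k}$ occurs infinitely often, almost surely.

For the second claim, take the scalar system with $f=0$, $h=\tanh$, $g(x)=x$, unit variances and cubature rules. The forward gain is $K=\tanh(1)/(1+\tanh^2(1))$, and the inverse gain is the positive constant $K^2/(1+K^2)$.
\end{proof}

\subsection{Necessity}
\label{subsec:necessity}
Neither $\theta<1$ in Theorem~\ref{thm:stability} nor $\tau<1$ in Proposition~\ref{prop:forward} can be relaxed, even for smooth functions and perfectly matched filters.

\begin{theorem}
\label{thm:necessity}
Let $n_x=n_y=2$, $n_a=1$, $\mathbf{Q}=\mathbf{R}=\mathbf{I}_2$ and $\Sig_\epsilon=1$. Fix any forward rule, known to the defender, and any symmetric inverse rule, and use Cholesky square roots.\\
(a) If $\theta\geq1$, there are a system in $\mathcal{S}(\alpha,\sigma,\beta,\gamma)$ with infinitely differentiable $f,h,g$, and deterministic initial data, such that
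\[
\sup_k\mathbb{E}\|\x_k-\hx_k\|^p<\infty\;\text{ for all }p\geq1,\qquad\text{but}\qquad\mathbb{E}\|\e_k\|\geq2^k\;\text{ for all }k.
\]
If $\gamma>0$, they can be chosen so that, with probability as close to one as desired, $\|\e_k\|\geq2^{1+\theta+\cdots+\theta^{k-1}}$ for all $k\geq1$.\\
(b) If $\tau\geq1$, there are an infinitely differentiable system in the class, and deterministic initial data, such that $\mathbb{E}\|\x_k-\hx_k\|\to\infty$.
\end{theorem}
\begin{proof}
Either hypothesis forces $\alpha>0$. We prove (a) in Steps 1--4 and (b) in Step 5. Write $\x=[d,u]^T$. The coordinate $d$ will supply a fixed amount of spread, which the filters convert into growth of their estimate of $u$.

\textit{Step 1: The system.} Let $r\geq1$ bound the norms of the nodes of both rules. Let $c_1$ and $c_2$ be the weighted mean and variance of $\exp([\bm{\xi}_i]_1/\sqrt{2})$. Both are positive by \eqref{eqn:rule}. Put $r_1=c_1e^{2r}+r(c_2e^{4r}+1)^{1/2}$. Let $\mathcal{T}$ consist of the functions
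\[
T(d)=c_1e^d\qquad\text{and}\qquad T(d)=(1+\vartheta)\frac{c_2e^{2d}+c}{c_2e^{2d}+c+1},\quad|\vartheta|\leq\tfrac12,\;\;0\leq c\leq1.
\]
By compactness, there is $\ell\geq1$ such that
\begin{equation}
1/\ell\leq T\leq\ell\quad\text{and}\quad T'\geq1/\ell\quad\text{on }[-2r,2r],\text{ for all }T\in\mathcal{T}.\label{eqn:T}
\end{equation}
Put $L=102\ell^2$ and $J=[1/(2L),2L]$. Fix smooth, compactly supported functions $\chi,\varphi,\psi$ on $\mathbb{R}$ such that
\begin{itemize}
\item $0\leq\chi\leq1$, $\chi=1$ on $[1/L,L]$, and $\chi=0$ outside $J$;
\item $\varphi(t)=e^t$ on $[-3r,3r]$;
\item $|\psi|\leq2$, $\psi(t)=t$ on $[-1,1]$, and $\psi=0$ outside $[-2,2]$.
\end{itemize}
The parameter $\Lambda$ below is taken sufficiently large in terms of these objects and the exponents only. Define $N_0=1$, $N_{k+1}=\Lambda N_k^\theta$, and
\begin{gather*}
M_k=\Lambda^2N_k,\quad A_k=\Lambda N_k^\alpha,\quad D_k=\Lambda N_k^{\alpha\beta},\quad B_k=N_k^\sigma D_k,\quad E_k=\Lambda^2N_k^{\gamma\mu}.
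\end{gather*}
Put $S_k=N_k^\sigma$ if $\beta>0$, and $S_k=B_k=\Lambda N_k^\sigma$ if $\beta=0$. Since $\theta\geq1$,
\begin{equation}
N_{k+1}\geq\Lambda N_k,\qquad 1\leq A_k,B_k,S_k\leq N_{k+1},\qquad B_kE_k=M_{k+1}.\label{eqn:scales}
\end{equation}
Take $f(\x)=[0,f_2(d,u)]^T$ and $h(\x)=[r\psi(d/r),h_2(u)]^T$, where
\begin{align*}
f_2(d,u)&=\sum_{k\geq0}\chi\Big(\frac{u}{M_k}\Big)\big(A_k+S_k\varphi(d)\big),\\
h_2(u)&=\sum_{k\geq0}\Big\{r_1\psi\Big(\frac{u-A_k}{r_1S_k}\Big)-D_k\chi\Big(\frac{u}{A_k}\Big)\Big\}\;\text{ if }\beta>0,\qquad h_2=0\;\text{ if }\beta=0,\\
g(\x)&=\sum_{k\geq0}\Big\{\frac{u-A_k}{B_k}\chi\Big(\frac{u-A_k}{B_k}\Big)-E_k\chi\Big(\frac{u}{A_k+B_k}\Big)\Big\}.
\end{align*}
The $k$-th summands vanish unless $u$ lies in $M_kJ$, $A_kJ$ and $(A_k+B_k)J$, respectively. For $h_2$, this uses $S_k\leq A_k/\Lambda$. For $g$, it holds because $u/(A_k+B_k)$ is a convex combination of $1$ and $(u-A_k)/B_k$. Since $\Lambda N_k^\mu\leq A_k+B_k\leq2\Lambda N_k^\mu$, consecutive scales in each sum have ratio at least $\Lambda^\alpha/2>4L^2$. Thus the summands of each sum have disjoint, locally finite supports, and $f,h,g$ are smooth.

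On the $k$-th supports, $u$ is comparable to $N_k$, $N_k^\alpha$ and $N_k^\mu$, respectively. The summands there are bounded by $CN_k^\alpha$, $CN_k^{\alpha\beta}$ and $CN_k^{\gamma\mu}$. This proves \textbf{G1}. The function $\sum_kA_k\chi(u/M_k)$ has Lipschitz constant at most $\sup|\chi'|/\Lambda\leq1/2$, and the rest of $f_2$ is bounded by $C\br{\x}^\sigma$. This proves \textbf{G2}. Finally, $|f_2|\leq(1+\sup|\varphi|)M_k/\Lambda$ for $u\in M_kJ$, so
\begin{equation}
|f_2(d,u)|\leq|u|/2.\label{eqn:half}
\end{equation}

\textit{Step 2: One forward step at scale $k$.} Suppose that $\m=[d,u]^T$, $\Sig=\diag(1/2,b^2)$ and $[\y]_2=\vartheta D_k+v$, with
\begin{equation}
|d|\leq2r,\quad\frac{u}{M_k}\in\Big[\frac2L,\frac L2\Big],\quad0<b\leq r_1N_k,\quad|\vartheta|\leq\tfrac12,\quad|v|\leq r.\label{eqn:hypothesis}
\end{equation}
We claim that
\begin{equation}
\Phi(\m,\Sig,\y)=\big[[\y]_1/2,\;A_k+B_kt\big]^T,\qquad\Psi(\m,\Sig)=\diag(1/2,b_+^2),\label{eqn:forward claim}
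\end{equation}
where $0<b_+\leq r_1S_k$ and $|t-T(d)|\leq1/(4\ell)$. Here $t$ depends only on $(k,d,[\y]_2)$, and $T\in\mathcal{T}$ depends only on $(k,\vartheta)$. By \eqref{eqn:T}, it follows that $t\in[1/(2\ell),2\ell]$.

Because $rr_1N_k\leq M_k/L$, the time-update points lie in $[-3r,3r]\times[M_k/L,LM_k]$. Therefore,
\[
\m^-=[0,\;A_k+S_kc_1e^d]^T,\qquad\Sig^-=\diag(1,S_k^2P),\qquad P=c_2e^{2d}+S_k^{-2}.
\]
The points $\mathbf{q}_i$ then lie in $[-r,r]\times[A_k-r_1S_k,A_k+r_1S_k]$, where $h$ is affine. At a point $[d',u']^T$ of this rectangle, the first component of $h$ is $d'$. The second is $(u'-A_k)/S_k-D_k$ if $\beta>0$, and zero if $\beta=0$. By \eqref{eqn:rule}, the measurement update is thus a linear Kalman update, separately in each coordinate. The first coordinate receives mean $[\y]_1/2$ and variance $1/2$.

If $\beta=0$, the second coordinate is unchanged, so $t=c_1e^d$ and $b_+=S_k\sqrt{P}\leq r_1S_k$. If $\beta>0$, put $\Gamma=P/(P+1)$. Then $b_+=S_k\sqrt{\Gamma}$, and the updated mean is $A_k+S_k\{(1-\Gamma)c_1e^d+\Gamma([\y]_2+D_k)\}$. Since $B_k=S_kD_k$,
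\[
t=(1+\vartheta)\Gamma+\frac{(1-\Gamma)c_1e^d+\Gamma v}{D_k}.
\]
The first term is $T(d)$ with $c=S_k^{-2}$. The second has modulus at most $r_1/\Lambda\leq1/(4\ell)$. This proves the claim.

\textit{Step 3: The attacker and the true state.} Take $\x_0=\hx_0=\mathbf{0}$ and $\Sig_0=\diag(1/2,1)$. The functions $f$, $h_2$ and $g$ vanish for $|u|\leq2r$. By induction, for any observations, the attacker predicts mean $\mathbf{0}$ and covariance $\mathbf{I}_2$ at every step, and obtains
\[
\hx_k=[[\y_k]_1/2,\;0]^T,\qquad\Sig_k=\diag(1/2,1).
\]
Hence $a_k=\epsilon_k$. By \eqref{eqn:half} and the boundedness of $\psi$, both $\x_k$ and $\hx_k$ have time-uniform moments of all orders.

Let $\Omega_n$ be the event that $|[\mathbf{w}_k]_2|\leq A_k/(8L)$ and $|\epsilon_{k+1}|\leq E_k/2$ for $0\leq k<n$. On $\Omega_n$, \eqref{eqn:half} and induction give $|[\x_{k+1}]_2|\leq A_k/(4L)$ for $k<n$. Only a summand of $h_2$ with index below $k$ can then be non-zero at $\x_{k+1}$. If $\beta>0$, its modulus is at most $2r_1+\Lambda^{-\alpha\beta}D_k$. So, whether or not $\beta=0$,
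\begin{equation}
|h_2([\x_{k+1}]_2)|\leq D_k/2\qquad\text{on }\Omega_n,\text{ for }k<n.\label{eqn:true h}
\end{equation}

\textit{Step 4: The inverse filter.} Take $\hhx_0=[0,M_0]^T$, $\bSig_0=\diag(1/4,1)$ and $\Sig_0^*=\Sig_0$. We show that, on $\Omega_n$ and for $k\leq n$,
\begin{equation}
\begin{gathered}
|[\hhx_k]_1|\leq r,\qquad[\hhx_k]_2/M_k\in[3/L,2],\\
\bSig_k=\diag(1/4,\bar{b}_k^2),\qquad\Sig_k^*=\diag(1/2,b_k^2),\qquad0<\bar{b}_k,b_k\leq r_1N_k.
\end{gathered}\label{eqn:invariant}
\end{equation}
This is true for $k=0$. Suppose it holds for some $k<n$. By \eqref{eqn:true h} and $rr_1N_k\leq M_k/L$, condition \eqref{eqn:hypothesis} holds at $\hhx_k$ and at every $\z_j$, with the common value $\vartheta=h_2([\x_{k+1}]_2)/D_k$. Step 2 and \eqref{eqn:scales} give the required form of $\Sig_{k+1}^*$. Step 2 also gives
\[
\z_j^*=\big[([h(\x_{k+1})]_1+[\bxi_j]_3)/2,\;A_k+B_kt_j\big]^T,\qquad|t_j-T(d_j)|\leq1/(4\ell),
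\]
where $d_j=[\hhx_k]_1+[\bxi_j]_1/2$ and $T$ is the same for all $j$.

The numbers $d_j$ have weighted standard deviation $1/2$. A weighted variance is half the weighted mean of the squared pairwise differences. So, by \eqref{eqn:T}, the $T(d_j)$ have standard deviation at least $1/(2\ell)$. By the triangle inequality, the $t_j$ have standard deviation at least $1/(4\ell)$. With $V=\cov[t]$, it follows that
\[
\overline{\Gamma}=\frac{V}{V+1}\geq\frac{1}{17\ell^2}=\frac6L.
\]
Since $t_j\in[1/L,L]$, we have $g(\z_j^*)=t_j-E_k$. Furthermore, $t_j$ depends on the node only through $[\bxi_j]_1$ and $[\bxi_j]_4$. By symmetry of the rule, it is uncorrelated with $[\bxi_j]_3$. Thus $\cov[\z^*]=\diag(1/4,B_k^2V)$ and $\bK_{k+1}=[0,B_k\overline{\Gamma}]^T$. The update gives
\begin{gather*}
\bSig_{k+1}=\diag(1/4,B_k^2\overline{\Gamma}),\qquad[\hhx_{k+1}]_1=[h(\x_{k+1})]_1/2\in[-r,r],\\
[\hhx_{k+1}]_2=A_k+B_k\big\{(1-\overline{\Gamma})\av[t]+\overline{\Gamma}(E_k+\epsilon_{k+1})\big\}.
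\end{gather*}
Using \eqref{eqn:scales} and $|\epsilon_{k+1}|\leq E_k/2$, we get $0<\bar{b}_{k+1}\leq N_{k+1}$ and
\[
\frac3L\leq\frac{\overline{\Gamma}}{2}\leq\frac{[\hhx_{k+1}]_2}{M_{k+1}}\leq\frac32+\frac{1+2\ell}{\Lambda^2}\leq2.
\]
This proves \eqref{eqn:invariant}.

Since $[\hx_n]_2=0$, on $\Omega_n$ we have
\[
\|\e_n\|\geq3M_n/L\geq N_n=\Lambda^{1+\theta+\cdots+\theta^{n-1}}.
\]
The conditions defining $\Omega_n$ are independent across $k$. By Chebyshev's inequality, the $k$-th pair fails with probability at most
\[
\pi_k=64L^2A_k^{-2}+4E_k^{-2}\leq64L^2\Lambda^{-2-2\alpha k}+4\Lambda^{-4-2\gamma\mu k}\leq1/2.
\]
Therefore, $\mathbb{E}\|\e_n\|\geq(\Lambda/2)^n\geq2^n$. If $\gamma>0$, then $\sum_k\pi_k\to0$ as $\Lambda\to\infty$, so $\mathbb{P}(\bigcap_n\Omega_n)\to1$. This proves (a).

\textit{Step 5: The forward filter.} Let $\tau\geq1$ and take $g=0$ and $\x_0=\mathbf{0}$. If $\beta=0$, then $\sigma=\alpha=1$. In this case, $f(\x)=2\x$, $h=\mathbf{0}$ and $\hx_0\neq\mathbf{0}$ give $\mathbb{E}\|\x_k-\hx_k\|\geq2^k\|\hx_0\|$.

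If $\beta>0$, use $f$ and $h$ from Step 1 with $N_{k+1}=\Lambda N_k^\tau$ and $D_k=\Lambda^3N_k^{\alpha\beta}$, so that $B_k=M_{k+1}$. The arguments for $f$ and $h$ in Steps 1 and 2 needed only $N_{k+1}\geq\Lambda N_k$ and $\Lambda\leq D_k\leq CN_k^{\alpha\beta}$, so they remain valid. Take $\hx_0=[0,M_0]^T$ and $\Sig_0=\diag(1/2,1)$.

With probability at least $5^{-n}$, the $4n$ components of $\{\mathbf{w}_{k-1},\mathbf{v}_k\}_{1\leq k\leq n}$ all lie in $[-1,1]$. On this event, $|[\x_k]_2|\leq2$ by \eqref{eqn:half}, and so $h_2([\x_k]_2)=0$, for $k\leq n$. Then \eqref{eqn:forward claim} carries \eqref{eqn:hypothesis} from $(\hx_k,\Sig_k)$ to $(\hx_{k+1},\Sig_{k+1})$, because
\[
|[\y_{k+1}]_1|/2\leq2r,\qquad S_k\leq N_{k+1},\qquad\frac{A_k+B_kt}{M_{k+1}}\in\Big[\frac1{2\ell},2\ell+1\Big]\subset\Big[\frac2L,\frac L2\Big].
\]
Hence $\|\x_n-\hx_n\|\geq2M_n/L-2\geq\Lambda^n$ on this event, and $\mathbb{E}\|\x_n-\hx_n\|\geq(\Lambda/5)^n\to\infty$.
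\end{proof}

\begin{remark}[Forward stability does not imply inverse stability]
If $\tau<1\leq\theta$, the forward filter is stable for every system in the class, while the inverse filter diverges with high probability for some. For instance, take $(\alpha,\sigma,\beta,\gamma)=(1,0,0,1)$. Then $S_k=B_k=\Lambda$ and $E_k=\Lambda A_k$ in Step 1, so $f$, $h$ and $g$ are globally Lipschitz and $h$ is bounded. The stability in Corollary~\ref{cor:bounded} can therefore be lost when a contraction is added to a bounded $f$.
\end{remark}

\begin{remark}[Saturated innovations]
The defender can close this gap by saturating its innovation, a device used against outliers in \cite{fang2019robust}. Suppose that $\mathbf{a}_{k+1}-\av[\mathbf{a}^*]$ in \eqref{eqn:inverse mean} is projected on a fixed ball. The right side of \eqref{eqn:innovation} is then replaced by a constant, and the proof of Theorem~\ref{thm:stability} applies with $\gamma=0$ and $Y_k=\br{h(\x_k)}$. Its conclusions hold for the modified filter whenever $\tau<1$, for every Borel function $g$.
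\end{remark}

\section{Examples}
\label{sec:examples}
Table~\ref{tbl:conditions} specializes the exact conditions to three kinds of state transition.

\begin{table}[ht]
\caption{Necessary and sufficient conditions for stability of all systems in a class.}
\label{tbl:conditions}
\centering
\begin{tabular}{lll}
\hline
State transition & Forward filters & Inverse filters\\
\hline
Bounded ($\alpha=\sigma=0$) & every $\beta$ & every $\beta$ and $\gamma$\\
Growth bound only ($\sigma=\alpha$) & $\alpha(1+\beta)<1$ & $\alpha(1+\beta)(1+\gamma)<1$\\
Contraction plus bounded ($\alpha=1$, $\sigma=0$) & $\beta<1$ & $\beta+\gamma<1$\\
\hline
\end{tabular}
\end{table}

\subsection{Saturating dynamics with range and polynomial observations}
Let $f(\x)=\mathbf{W}_1\tanh(\mathbf{W}_2\x)$ for arbitrary, possibly singular, matrices. Let $h$ and $g$ consist of ranges, bearings, polynomials, or uniformly quantized versions of these. Then $\alpha=\sigma=\rho=0$ and $\theta=0$. Theorem~\ref{thm:stability} applies to all three inverse filters with any $\lambda\in(0,1)$.

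\subsection{Ikeda map}
Identify $\mathbb{R}^2$ with $\mathbb{C}$ and let $f(z)=1+0.9z\exp\{\mathrm{i}(0.4-6/(1+|z|^2))\}$. Then
\[
|f(z)-0.9e^{0.4\mathrm{i}}z|\leq1+\frac{5.4|z|}{1+|z|^2}\leq3.7,
\]
so we may take $\alpha=1$, $\sigma=0$ and $\rho=0.9$. If the attacker measures the bearing and $\log(1+|z|^2)$, any $\beta>0$ is admissible. The inverse filters are then stable for every $g$ with growth exponent $\gamma<1$, at all noise levels.

\section{Summary}
\label{sec:summary}
We showed that I-CKF, I-QKF and I-CQKF are stable throughout a growth class exactly when $\theta<1$, and that their forward counterparts are stable exactly when $\tau<1$. Both conditions are checked on the model alone. Necessity refers to the class as a whole: a particular system with $\theta\geq1$, such as a stable linear one, may still have a stable inverse filter because of its additional structure. Our guarantees do not cover state transitions that violate \eqref{eqn:dissipative} for every $\sigma<1$. These include the three simulated systems of \cite{singh2023ickf}, which also lie outside the theorem given there.

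\end{document}
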